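# Safe for Life: Risk Ledgers and How Fast a Certified Memory Must Age

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning memory must be certified again whenever its facts change. To keep the chance of *ever* trusting a bad memory below $\delta$, Zhou et al. (2026) run the $j$-th test at a level proportional to $\delta/j^2$. Such a memory *ages*: it is trusted less and less, even if it is never bad. We determine how much of this aging is necessary. Some is unavoidable, but the levels need not be summable. A memory that stays good can sustain levels of order $a_j$ if and only if $\sum_j a_j^q<\infty$, for an explicit $q\ge2$ that grows with popularity (one critical case has a logarithmic correction). For slow change, the optimal aging exponent is quadratic in the change rate, while that of every summable ledger is at least linear. We also find the optimal coverage over $J$ epochs as $\delta\to0$, uniformly in $J$, the demand and the frequency of bad epochs. When no epoch is bad, a lifetime adds a load of order $\sqrt{\ln J}$ in place of $\ln J$. Our lower bound also yields an exact criterion for the levels that any online familywise-error procedure can sustain.

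## 1 Introduction

**A certified memory is tested again and again.** An LLM agent can store a derivation and later answer in one step, but the stored version must earn trust anew after each change of the facts. Zhou et al. (2026) compute what this costs. Suppose that each *epoch*, the interval between two changes, may trust a bad memory with probability $\delta$. As $\delta\to0$, the smallest share of queries left to live reasoning is

$$F_\pi(\Theta)=\sum_i\pi_i\bigl(1-e^{-\Theta/\pi_i}\bigr),\qquad \Theta=\frac{\nu\ln(1/\delta)}{p\,\mathrm{KL}}.$$

Here $\pi_i$ is the demand for template $i$, $\nu$ the change rate, $p$ the audit rate and $\mathrm{KL}$ the information in one audit. A guarantee per epoch lets mistakes accumulate. Their recommended system therefore adds a *lifetime ledger*, which divides one $\delta$ among all the tests of a template.

**A ledger makes the memory age.** They note that the $j$-th test then needs $2\ln j$ more nats of evidence. Epochs do not get longer, so the share of queries answered in one step falls as a power of $j$. Their limit does not say whether this decline is a defect of one ledger or a cost of lifetime safety itself.

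**The cost comes from bad epochs that could be hiding.** After $J$ good epochs, a system cannot be sure that all of them were good, because a bad epoch may end before it reveals itself. The system must budget for every bad epoch that it cannot rule out. We show that there are about $J^\beta$ of these, for an explicit $\beta\le\frac12$ that is close to zero on popular templates.

**The recipe.** Charge the ledger for evidence that an epoch was bad, and let the test itself be free. In an example with the parameters of Zhou et al., the aging exponent drops from $0.352$ to $0.016$ (Section 5).

**Contributions.**

1. *A phase diagram.* One convergence test decides which coverage profiles a lifetime-safe policy can sustain. It gives the optimal aging exponent (Theorem 1, Corollary 2).
2. *A general criterion.* The corresponding test holds for online familywise-error control with any null and alternative laws (Theorem 3).
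3. *A lifetime limit.* We extend $F_\pi(\Theta)$ to $J$ epochs, of which any share may be bad. One policy attains the limit without knowing $J$ or that share (Theorem 4, Corollary 5).

## 2 Safety over a memory's lifetime

**Epochs and audits.** We use the model of Zhou et al. (2026, Section 4) with announced changes. Queries of template $i$ form a Poisson process of rate $\pi_i$, with $\sum_i\pi_i=1$. Each is audited with probability $p$. The template's facts change at Poisson rate $\nu$. These processes are independent.

At the start of each epoch an *environment* picks a reliability $r\in[0,1]$, possibly using the past. The epoch's audited outcomes are then i.i.d. Bernoulli$(r)$. Fix $0<r_0<r_1<1$, and call the epoch *bad* if $r\le r_0$.

To *fold* is to start answering in one step. A policy is non-anticipating, may randomize and may fold at any time. Audits continue after a fold.

**Definition 1 (Lifetime safety).** A policy is *lifetime $\delta$-safe* if, for every template and every environment, the probability that it ever folds in a bad epoch is at most $\delta$.

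The ledger of Zhou et al. (2026, Proposition 23) has this property. We measure performance in the environment $\mathcal E(\phi)$, where each epoch independently has reliability $r_0$ with probability $\phi\in[0,1)$ and $r_1$ otherwise. Their limit is stated in $\mathcal E(0)$.

**Two roots.** Fix a template of demand $\pi$ and put $y=\nu/(p\pi)$. An epoch has $N$ audits, where $\mathbb P(N\ge n)=\rho^n$ and $\rho=1/(1+y)$.

Let $P_0,P_1$ be the laws of an epoch's data under $r_0,r_1$, with expectations $E_0,E_1$. The log-likelihood ratio $Z$ of an outcome equals $z_+=\ln\frac{r_1}{r_0}$ on a success and $-z_-=\ln\frac{1-r_1}{1-r_0}$ on a failure. Let $\Lambda_n$ be its sum over the epoch's first $n$ audits. Write

$$\mathrm{KL}=E_1Z,\qquad \mathrm{KL}'=-E_0Z,\qquad \chi=E_0e^{-Z}-1=\frac{(r_1-r_0)^2}{r_1(1-r_1)}.$$

Define $\xi,\omega>0$ by

$$E_1e^{\xi Z}=1+y=E_0e^{-\omega Z}.\tag{1}$$

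Both increase with $y$, and $\omega<1$ exactly when $y<\chi$. The root $\xi$ appears in Zhou et al. (2026, Lemma 13). Their equation has a second, negative root $-(1+\omega)$, and that root governs aging.

**Level and coverage.** Given the past, let $\alpha_j$ and $c_j$ be the probabilities that epoch $j$ contains a fold if its reliability is $r_0$ and $r_1$, respectively. We call them its *level* and *coverage*. By memorylessness, $c_j$ is the share of a good epoch's expected queries that arrive after its first fold. Every policy satisfies

$$c_j\le\alpha_j^{\xi/(1+\xi)}\tag{2}$$

(Lemma 8). The sequential probability ratio test (SPRT) that folds when $\Lambda_n\ge h$ has coverage of order $e^{-\xi h}$ (Lemma 7).

With the ledger of Zhou et al., the SPRT therefore has $c_j\asymp j^{-2\xi}$. By (2) and Jensen's inequality, any *summable ledger*, meaning a policy with $\sum_j\alpha_j\le\delta$, has average coverage at most $(\delta/J)^{\xi/(1+\xi)}$ over $J$ epochs.

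## 3 Every safe memory ages

**Theorem 1 (Phase diagram of aging).** For $a\in(0,1]$ let

$$\Upsilon(a)=\begin{cases}a^{1+1/\omega},&y<\chi,\\ a^2/\ln(e/a),&y=\chi,\\ a^2,&y>\chi.\end{cases}$$

Fix $\delta\in(0,1)$ and coverage targets $t_j\in(0,1]$, and put $a_j=t_j^{1+1/\xi}$. In $\mathcal E(0)$:

(i) If $\sum_j\Upsilon(a_j)=\infty$, every lifetime $\delta$-safe policy has $\liminf_j c_j/t_j=0$ with probability at least $1-\delta$.

(ii) If $\sum_j\Upsilon(a_j)<\infty$, some lifetime $\delta$-safe policy has $\inf_j c_j/t_j>0$ almost surely.

*When it applies:* any fixed $\delta$ and any targets, monotone or not. Part (i) needs safety only against reliabilities that are fixed in advance.

The probability $1-\delta$ is best possible, since a policy may toss one coin of bias $\delta$ and, on heads, fold blindly forever.

**Why three regimes.** Among $J$ good epochs, the deepest dip of $\Lambda_n$ is about $\ln J/(1+\omega)$. A bad epoch dips further before it ends with probability about $J^{-\omega/(1+\omega)}$. So roughly $J^{\omega/(1+\omega)}$ bad epochs can hide from the extremes of the data. About $\sqrt J$ can hide from its averages. A safe policy must budget for the smaller of these numbers, and they cross at $\omega=1$.

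**Corollary 2 (The aging exponent).** Let

$$\beta=\min\Bigl\{\frac12,\frac{\omega}{1+\omega}\Bigr\},\qquad\lambda=\frac{\beta\,\xi}{1+\xi}.$$

In $\mathcal E(0)$, every lifetime $\delta$-safe policy has $\frac1J\sum_{j\le J}c_j=O(J^{-\lambda}\ln^2J)$ with probability at least $1-\delta$. Some such policy has $\inf_j c_j\,j^{\lambda}\ln(j+2)>0$ almost surely.

*Why it matters:* no scheme for recycling the risk budget removes aging. But as $y\to0$, the optimal exponent is $\lambda\sim y^2/(\mathrm{KL}\,\mathrm{KL}')$, while the $1/j^2$ ledger has exponent $2\xi\sim2y/\mathrm{KL}$.

**Ledgers that use no model of a good epoch.** Lifetime safety is a form of online familywise-error control. General procedures for that problem assume nothing about non-null data, and our argument finds their limit too.

For the next theorem only, let $P_0,P_1$ be any two laws on a measurable space. Independent records $X_1,X_2,\dots$ arrive. A null record has law $P_0$, and a non-null record may have any law. A procedure decides on each record when it arrives. It is *model-free $\delta$-safe* if it rejects some null with probability at most $\delta$ in every such configuration. Its level $\alpha_j$ is the probability, given the past, of rejecting $X_j\sim P_0$. Let

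$$f(a)=\inf\{E_1\psi:\ 0\le\psi\le1,\ E_0\psi\ge a\}.$$

**Theorem 3 (Sustainable levels in online testing).** Let $a_j\in(0,1]$, and let all records have law $P_1$.

(i) If $\sum_jf(\kappa a_j)=\infty$ for every $\kappa\in(0,1]$, every model-free $\delta$-safe procedure has $\liminf_j\alpha_j/a_j=0$ with probability at least $1-\delta$.

(ii) Otherwise, some such procedure has $\inf_j\alpha_j/a_j>0$ almost surely.

(iii) For the epochs of Section 2, $f(a)\asymp a^{1+1/\omega}$.

The procedure in (ii) is Adaptive-Spending (Tian and Ramdas, 2021) with suitable thresholds. Part (i) shows that no model-free procedure sustains larger levels by more than a constant factor.

By (iii), model-free ledgers attain the optimal aging exponent when $y\le\chi$. When $y>\chi$, the policy of Theorem 1 beats all of them by a power of $j$. It can do so because the outcomes of a good epoch are i.i.d.

## 4 The price of a lifetime: how much coverage is lost?

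We now add up over templates and allow bad epochs to occur. Let $c_{ij}$ be the coverage of template $i$ in its $j$-th epoch. The *coverage gap* over $J$ epochs is

$$M_J=\sum_i\pi_i\Bigl(1-\frac1J\sum_{j\le J}\mathbb E\,c_{ij}\Bigr).$$

It is the share of queries in good epochs that arrive before a fold. Write $\ln^+x=\max\{0,\ln x\}$.

**Theorem 4 (Lifetime limit of safe contraction).** Define two further loads,

$$\Theta_{\rm bad}=\frac{\nu\ln^+(\phi J)}{p\,\mathrm{KL}},\qquad\Psi=\frac\nu p\sqrt{\frac{\ln J}{\mathrm{KL}\,\mathrm{KL}'}},$$

and let

$$G_\pi=\sum_i\pi_i\left(1-\exp\Bigl(-\frac\Theta{\pi_i}-\max\Bigl\{\frac{\Theta_{\rm bad}}{\pi_i},\frac{\Psi^2}{\pi_i^2}\Bigr\}\Bigr)\right).$$

In $\mathcal E(\phi)$:

(i) *Every policy pays this price:* lifetime $\delta$-safety implies $M_J\ge(1-\varepsilon_\delta)G_\pi$.

(ii) *One policy pays no more:* the strike ledger of Section 5 is lifetime $\delta$-safe and has $M_J\le(1+\varepsilon_\delta)G_\pi$ for all $J$ and $\phi$.

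Here $\varepsilon_\delta=O\bigl(\ln\ln(1/\delta)/\ln(1/\delta)\bigr)$ as $\delta\to0$, with a constant that depends only on $r_0,r_1$.

*When it applies:* any demand law, change rate, audit rate, horizon and $\phi$, all of which may vary with $\delta$.

**Why a square root.** A template with small $y$ has coverage about $e^{-yh/\mathrm{KL}}$ at threshold $h$. The threshold must be $\ln(1/\delta)$ plus the logarithm of the number of bad epochs that are present or could be hiding. That logarithm is about $\max\{\ln(\phi J),\,y\ln J/\mathrm{KL}'\}$. In the second case $y$ enters twice, so coverage is lost only once $y$ reaches order $1/\sqrt{\ln J}$.

**Corollary 5 (Scaling law of aging).** Let $\phi=0$.

(a) As $\delta\to0$, the optimal $M_J$ is $(1+o(1))F_\pi(\Theta)$ uniformly in $\pi,\nu,p$ if and only if $\ln J=o\bigl(\ln^2(1/\delta)\bigr)$.

(b) If $\pi_i=i^{-s}/\zeta(s)$ with $s>1$, then as $\Psi\to0$ and $\Theta/\Psi\to0$,

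$$G_\pi\sim\frac{\Gamma\bigl(\frac{s+1}{2s}\bigr)}{(s-1)\,\zeta(s)^{1/s}}\;\Psi^{1-1/s}.$$

**Reading the limit.** To first order, a summable ledger carries a load of at least $\Theta+\nu\ln J/(p\,\mathrm{KL})$ (Appendix B). It pays as if every epoch were bad, and its load has doubled by $J=1/\delta$. For a memory that stays good, lifetime safety has no first-order cost over any horizon polynomial in $1/\delta$. If a fixed share of epochs is bad, the term $\Theta_{\rm bad}$ shows that the full $\ln J$ is needed.

## 5 The recipe: ledgers that charge for evidence

Both ledgers restart an SPRT in each epoch and fold when $\Lambda_n\ge h_j$. They differ in how they set $h_j$.

**The strike ledger.** Let

$$g(x)=\ln(x+2)+2\ln\ln(x+2),\qquad w_k=\tfrac\delta2e^{-g(k)}.$$

Then $\sum_{k\ge1}e^{-g(k)}\le1/\ln2<2$, so $\sum_kw_k\le\delta$. Choose depths $d_j\ge0$, by default $d_j=g(j)$.

Epoch $j$ is a *strike* if $\Lambda_n\le-d_j$ at some point in it. Let $K_j$ be one plus the number of earlier strikes, and set

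$$h_j=\frac{\ln(1/w_{K_j})+\omega(d_j+z_-)}{1+\xi}.\tag{3}$$

The ledger index thus advances only at strikes. This is the accounting of Adaptive-Spending, with a deep dip playing the role of a large $p$-value.

**The signed ledger.** Rare templates need a statistic that uses averages. For an integer $m\ge1$ let

$$v_m=(1-\rho)\sum_{n=1}^m\rho^{2n}\bigl((1+\chi)^n-1\bigr)^2.$$

If an epoch has exactly $2n$ audits with $1\le n\le m$, put

$$T^{(m)}=\frac{\bigl(e^{-\Lambda_n}-1\bigr)\bigl(e^{-(\Lambda_{2n}-\Lambda_n)}-1\bigr)}{v_m}.$$

Otherwise put $T^{(m)}=0$. Choose integers $m_j$ and stakes $b_j\in(0,1]$ with $b_j\sup|T^{(m_j)}|\le\frac12$, and let $T_j$ be the value of $T^{(m_j)}$ in epoch $j$. Starting from the balance $W_1=\delta$, set

$$h_j=\frac{-\ln\bigl(b_j\min\{W_j,\delta\}\bigr)}{1+\xi},\qquad W_{j+1}=W_j(1-b_jT_j).\tag{4}$$

**Proposition 6 (Both ledgers are safe).** The statistic $T^{(m)}$ has nonnegative mean under every reliability, and mean at least $1$ in a bad epoch. Moreover,

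$$E_1T^{(m)}=0,\qquad E_1\bigl(T^{(m)}\bigr)^2=1/v_m,\qquad|T^{(m)}|\le e^{2mz_-}/v_1.$$

Under either ledger and in every environment, the expected number of bad epochs with a fold is at most $\delta$.

**A worked example.** Take $(r_0,r_1)=(0.85,0.95)$ and $\delta=0.01$, with $100$ audits per epoch on average. These are the parameters of the example in Appendix B of Zhou et al. Then $\xi\approx0.1762$ and $\omega\approx0.1214$, and Theorem 1 asks only that $\sum_ja_j^{q}$ converge for $q\approx9.2$.

| Thresholds of the SPRT | Aging exponent | Mean coverage, epoch $10^3$ | Mean coverage, epoch $10^6$ |
|---|---|---|---|
| Ledger of Zhou et al. | $0.352$ | $\le0.036$ | $\le0.0032$ |
| Strike ledger | $0.018$ | $\ge0.24$ | $\ge0.20$ |
| Optimum (Corollary 2) | $0.016$ | – | – |

The entries are for $\mathcal E(0)$ and the default depths. They evaluate Lemma 7, using $\mathbb EK_j\le3$ and Jensen's inequality for the strike ledger. The depths used in the proof of Theorem 1 attain the optimal exponent.

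## 6 Related work and what is added

*Certified memory.* The model, the limit $F_\pi(\Theta)$ and the Hölder argument behind (2) are due to Zhou et al. (2026). They prove that their ledger is valid and bound its extra evidence. We add the lower bound for lifetime safety and policies that match it.

*Online error control.* Summable levels are the alpha-spending of Foster and Stine (2008). Tian and Ramdas (2021) introduced Adaptive-Spending and ADDIS-Spending, and our safety proof for the strike ledger is their argument. Fischer et al. (2024) improve ADDIS uniformly and prove that the event of making some rejection cannot be enlarged further. That statement does not address how fast levels must fall.

Hao et al. (2026) prove a linear false-negative penalty for deterministic online false-discovery-rate rules after a long run without discoveries. Our bounds hold along a run in which every hypothesis is false. We know of no earlier necessary and sufficient condition for the levels sustainable there.

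*Hidden mixtures.* The Hellinger criterion for product measures goes back to Kakutani (1948). The competition between extremes and averages is familiar from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2014), and Meinshausen and Rice (2006) connect it to estimating a mixing proportion. In our problem the sparse component is the null, and its invisibility limits later decisions. The signed ledger combines a split-sample estimate of a square with a betting update (Shafer, 2021).

## 7 Conclusion

A memory that is safe for life must age, at a rate set by the two roots of (1). A ledger needs to pay only for the bad epochs that occur or cannot be excluded. Advancing its index at strikes attains the optimal coverage gap to first order. For a memory that stays good, this reduces the added load from order $\ln J$ to order $\sqrt{\ln J}$.

## Limitations

**Scope.** Changes are announced, and the length of an epoch is exponential whatever its reliability. Our ledgers rely on this assumption for safety, whereas the $1/j^2$ ledger does not. If only an upper bound on $y$ is known, the strike ledger stays safe when $\omega$ is computed from that bound and the divisor in (3) is dropped.

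The signed ledger is safe for all reliabilities, but its coverage guarantee assumes that good epochs have reliability exactly $r_1$. Theorem 1 determines coverage up to a random constant, and Theorem 4 is first order in $\delta$. We report no LLM experiments.

**Future work.** We have not treated the paired-utility null of the betting certificate, or a single budget shared by all templates.

## References

- T. T. Cai and Y. Wu. 2014. Optimal detection of sparse mixtures against a given null distribution. *IEEE Transactions on Information Theory*, 60(4).
- D. Donoho and J. Jin. 2004. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32(3).
- L. Fischer, M. Bofill Roig and W. Brannath. 2024. An exhaustive ADDIS principle for online FWER control. arXiv:2308.13827.
- D. P. Foster and R. A. Stine. 2008. α-investing: a procedure for sequential control of expected false discoveries. *Journal of the Royal Statistical Society B*, 70(2).
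- Q. Hao, K. Zhou, F. Kong and H. Wei. 2026. A regret perspective on online multiple testing. arXiv:2605.13916.
- Yu. I. Ingster. 1997. Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics*, 6(1).
- S. Kakutani. 1948. On equivalence of infinite product measures. *Annals of Mathematics*, 49(1).
- N. Meinshausen and J. Rice. 2006. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Annals of Statistics*, 34(1).
- G. Shafer. 2021. Testing by betting: a strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 184(2).
- J. Tian and A. Ramdas. 2021. Online control of the familywise error rate. *Statistical Methods in Medical Research*, 30(4). arXiv:1910.04900.
- J. Zhou, H. Rong, C. Lin and D. Zhang. 2026. Many steps into one: reasoning contraction and the limits of safe memory reuse for LLM agents. arXiv:2610.17544.

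## A Proofs for Section 3

**Setting.** Fix a template. The *record* $X_j$ of epoch $j$ lists its length, query times, audit marks and outcomes. Its likelihood ratio is $R=dP_0/dP_1=e^{-\Lambda_N}$.

In every environment used for a lower bound, the policy's randomness and the data of other templates are independent of these records. We call them the *seed*. Coins tossed afresh in epoch $j$ may instead be counted in $X_j$. Then $\alpha_j$ and $c_j$ are fixed functions of the seed and $X_1,\dots,X_{j-1}$.

Let $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$. We use the standard bounds $H^2\le\mathrm{TV}$ and

$$\mathrm{TV}\Bigl(\bigotimes_j\mu_j,\bigotimes_j\mu_j'\Bigr)\le\Bigl(2\sum_jH^2(\mu_j,\mu_j')\Bigr)^{1/2}.\tag{5}$$

**Lemma 7 (First passage within an epoch).** For $x\ge0$, let $A_x^\pm$ be the event that $\pm\Lambda_n\ge x$ for some $0\le n\le N$. Then

$$e^{-\xi(x+z_+)}\le P_1(A_x^+)\le e^{-\xi x},\qquad P_0(A_x^+)\le e^{-(1+\xi)x},$$

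$$e^{-\omega(x+z_-)}\le P_0(A_x^-)\le e^{-\omega x},\qquad P_1(A_x^-)\le e^{-(1+\omega)x}.$$

The probability of $A_x^+$ is nondecreasing in the reliability, and that of $A_x^-$ is nonincreasing.

*Proof.* Let $S_n$ be a random walk independent of $N$, with steps at most $z$ and $\rho\,\mathbb Ee^{\theta S_1}=1$ for some $\theta>0$. Let $\tau$ be the first $n$ with $S_n\ge x$. Then $\mathbb P(\tau\le N)=\mathbb E\rho^\tau$.

The martingale $\rho^ne^{\theta S_n}$ is bounded up to $\tau$ and tends to $0$ on $\{\tau=\infty\}$. Hence $\mathbb E[\rho^\tau e^{\theta S_\tau};\tau<\infty]=1$. Since $x\le S_\tau\le x+z$,

$$e^{-\theta(x+z)}\le\mathbb P(\tau\le N)\le e^{-\theta x}.$$

Apply this four times, using (1) together with $E_0e^{(1+\xi)Z}=E_1e^{\xi Z}$ and $E_1e^{-(1+\omega)Z}=E_0e^{-\omega Z}$. Monotonicity follows by coupling the outcomes. ∎

**Lemma 8 (Level limits coverage).** Every policy satisfies (2).

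*Proof.* We extend the argument of Zhou et al. (2026, Lemma 13) to folds at arbitrary times. Condition on the seed and the earlier records. Let $\ell$ be the epoch's length, $\Lambda(t)$ the log-likelihood ratio at time $t$ and $\sigma$ the first fold time. Put $F=\mathbf 1\{\sigma<\ell\}$.

Under $P_1$ the process $e^{\xi\Lambda(t)}\mathbf 1\{t<\ell\}$ is a martingale, because $p\pi(E_1e^{\xi Z}-1)=\nu$. Optional stopping gives $E_1[e^{\xi\Lambda(\sigma)}F]\le1$. A change of measure at $\sigma$ gives $\alpha_j=E_1[e^{-\Lambda(\sigma)}F]$. By Hölder's inequality,

$$c_j=E_1\Bigl[\bigl(e^{\xi\Lambda(\sigma)}F\bigr)^{\frac1{1+\xi}}\bigl(e^{-\Lambda(\sigma)}F\bigr)^{\frac\xi{1+\xi}}\Bigr]\le\alpha_j^{\xi/(1+\xi)}.\qquad∎$$

Call a law $Q$ *allowed* if safety is required when non-null records have law $Q$. For Definition 1 we use only $Q=P_1$. In Theorem 3 every law is allowed. Lemmas 9 and 11 hold in both settings.

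**Lemma 9 (Planting bad epochs).** Let $\mu_j=\epsilon_jP_0+(1-\epsilon_j)Q_j$, with constants $\epsilon_j\in[0,1]$ and allowed laws $Q_j$. For every $\delta$-safe policy and $t>0$, the event $\{\sum_j\epsilon_j\alpha_j\ge t\}$ has probability

(a) at most $\delta+\delta/t$ if the records are independent with laws $\mu_j$;

(b) at most $\delta+\delta/t+\bigl(2\sum_jH^2(\mu_j,P_1)\bigr)^{1/2}$ if they are i.i.d. $P_1$.

*Proof.* Independently for each $j$, plant law $P_0$ with probability $\epsilon_j$ and use $Q_j$ otherwise. Let $\tau$ be the first planted epoch with a fold. This environment is a mixture of fixed ones, so $\mathbb P(\tau<\infty)\le\delta$.

Given the seed, the earlier records and the earlier planting decisions, epoch $j$ is planted and contains a fold with probability $\epsilon_j\alpha_j$. Therefore

$$\mathbb E\sum_{j\le\tau}\epsilon_j\alpha_j=\sum_j\mathbb P(\tau=j)\le\delta.$$

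If $\sum_j\epsilon_j\alpha_j\ge t$, then either $\tau<\infty$ or the sum up to $\tau$ is at least $t$. Markov's inequality gives (a), and (5) then gives (b). ∎

**Lemma 10 (Visibility of a planted epoch).** Let $\Phi(\epsilon)=H^2\bigl(\epsilon P_0+(1-\epsilon)P_1,\,P_1\bigr)$. Then $\Phi(\epsilon)\le\epsilon$, and

$$\Phi(\epsilon)\le\epsilon^2\Bigl(1+\frac12\int_1^{1/\epsilon}t^{-\omega}\,dt\Bigr).$$

In particular, $\Phi(\epsilon)$ is $O(\epsilon^{1+\omega})$ for $\omega<1$, $O(\epsilon^2\ln(e/\epsilon))$ for $\omega=1$, and $O(\epsilon^2)$ for $\omega>1$. For $\omega\le\frac12$, $\Phi(\epsilon)\le\epsilon^{1+\omega}$.

*Proof.* The first bound follows from $H^2\le\mathrm{TV}$. For the second, note that

$$2\Phi(\epsilon)=E_1\bigl(\sqrt{1+\epsilon(R-1)}-1\bigr)^2,$$

and that $(\sqrt{1+u}-1)^2\le\min\{u^2,|u|\}$ for $u\ge-1$. Splitting at $R=1$ gives

$$2\Phi(\epsilon)\le\epsilon^2+E_1\min\{\epsilon^2R^2,\epsilon R\}=\epsilon^2+\epsilon^2E_0\min\{R,1/\epsilon\}.$$

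Lemma 7 gives $P_0(R\ge t)\le t^{-\omega}$ for $t\ge1$. Integrating this tail proves the second bound, and evaluating the integral gives the rest. ∎

**Lemma 11 (Divergent levels cannot be sustained).** Let $0\le U(a)\le a$ on $(0,1]$. Suppose there is a constant $C$ such that, for each $a$ and $\epsilon=U(a)/a$, some allowed $Q$ satisfies

$$H^2\bigl(\epsilon P_0+(1-\epsilon)Q,\,P_1\bigr)\le C\,U(a).$$

If $\sum_jU(\kappa a_j)=\infty$ for all $\kappa\in(0,1]$, then every $\delta$-safe policy has $\mathbb P(\liminf_j\alpha_j/a_j>0)\le\delta$ under i.i.d. $P_1$ records.

*Proof.* The events $D_n=\{\alpha_j\ge a_j/n\text{ for all }j\ge n\}$ increase to $\{\liminf_j\alpha_j/a_j>0\}$. Fix $n$ and $0<\kappa\le\eta\le1$. Each term $U(\kappa a_j)$ is at most $\eta$, so some $m$ satisfies

$$\eta\le\sum_{j=n}^mU(\kappa a_j)\le2\eta.$$

Plant with $\epsilon_j=U(\kappa a_j)/(\kappa a_j)$ and the corresponding $Q_j$ for $n\le j\le m$. Use $P_1$ in all other epochs. On $D_n$ we have $\sum_j\epsilon_j\alpha_j\ge\eta/(\kappa n)$, so Lemma 9(b) gives

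$$\mathbb P(D_n)\le\delta+\delta\kappa n/\eta+2\sqrt{C\eta}.$$

Let $\kappa\to0$, then $\eta\to0$, then $n\to\infty$. ∎

**Proof of Theorem 1: converse.** We apply Lemma 11 with $U=\Upsilon$ and $Q=P_1$. In the three regimes, $\epsilon=\Upsilon(a)/a$ equals $a^{1/\omega}$, $a/\ln(e/a)$ and $a$. In each, Lemma 10 gives $\Phi(\epsilon)\le C\,\Upsilon(a)$. The critical case uses $\ln(e/\epsilon)\le2\ln(e/a)$.

For fixed $\kappa$, the ratio $\Upsilon(\kappa a)/\Upsilon(a)$ is bounded away from zero. So $\sum_j\Upsilon(\kappa a_j)=\infty$ for every $\kappa$, and the lemma applies. Finally, (2) gives $c_j/t_j\le(\alpha_j/a_j)^{\xi/(1+\xi)}$. ∎

**Proof of Theorem 1: achievability.** Safety follows from Proposition 6, whose proof uses only Lemma 7. Since $c_j\ge e^{-\xi(h_j+z_+)}$, it suffices to show that $\inf_je^{-(1+\xi)h_j}/a_j>0$ almost surely.

*Case $y<\chi$.* Use the strike ledger with $d_j=\omega^{-1}\ln(1/a_j)$. By (3),

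$$e^{-(1+\xi)h_j}=w_{K_j}e^{-\omega z_-}a_j.$$

By Lemma 7, epoch $j$ is a strike with probability at most $a_j^{1+1/\omega}$. These bounds are summable, so $K_j$ stays bounded almost surely by the Borel–Cantelli lemma.

*Case $y\ge\chi$.* Use the signed ledger with

$$m_j=\Bigl\lceil\frac{\ln(e/a_j)}{2z_-}\Bigr\rceil,\qquad b_j=a_j\min\bigl\{1,\tfrac12v_1e^{-1-2z_-}\bigr\}.$$

Since $e^{2m_jz_-}\le e^{1+2z_-}/a_j$, Proposition 6 gives $b_j|T_j|\le\frac12$. In $\mathcal E(0)$ the variables $b_jT_j$ are independent and centered, with variances $b_j^2/v_{m_j}$.

If $y>\chi$, use $v_m\ge v_1$. If $y=\chi$, then $\rho(1+\chi)=1$ and

$$v_m=(1-\rho)\sum_{n\le m}(1-\rho^n)^2\ge(1-\rho)^3m.$$

In both cases the variances are $O(\Upsilon(a_j))$, hence summable. So $\sum_jb_jT_j$ and $\sum_j(b_jT_j)^2$ converge almost surely. As $\ln(1-u)\ge-u-u^2$ for $|u|\le\frac12$, we get $\inf_jW_j>0$. The claim follows from (4). ∎

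**Proof of Corollary 2.** Let $\epsilon_j=j^{\beta-1}/\ln^2(j+2)$. In each regime, Lemma 10 gives $\Phi(\epsilon_j)=O\bigl(1/(j\ln^2(j+2))\bigr)$, which is summable.

Apply Lemma 9(b), planting only from epoch $n$ on. Letting $t\to\infty$ and then $n\to\infty$ shows that $\sum_j\epsilon_j\alpha_j<\infty$ with probability at least $1-\delta$. Since $\epsilon_j$ decreases, on that event

$$\frac1J\sum_{j\le J}\alpha_j=O\Bigl(\frac1{J\epsilon_J}\Bigr)=O(J^{-\beta}\ln^2J).$$

Inequality (2) and Jensen's inequality give the first claim.

For the second, apply Theorem 1(ii) to $t_j=j^{-\lambda}/\ln(j+2)$. Its series converges because $\Upsilon(a)\le a^{1/\beta}$ and $1/\beta\ge2$. ∎

**Proof of Theorem 3.** (i) We verify the hypothesis of Lemma 11 for $U=f$. The constant test shows that $f(a)\le a$. Put $\epsilon=f(a)/a$. We claim that every event $A$ satisfies

$$\epsilon P_0(A)-P_1(A)\le f(a).$$

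This is clear if $P_0(A)\le a$. Otherwise the test $\psi=a\mathbf 1_A/P_0(A)$ gives $f(a)\le aP_1(A)/P_0(A)$, so the left side is at most $0$. Hence the measure $(\epsilon P_0-P_1)^+$ has mass at most $f(a)$.

The measure $(P_1-\epsilon P_0)^+$ has mass at least $1-\epsilon$. Let $Q$ be its normalization, or any law if it vanishes. Then

$$\epsilon P_0+(1-\epsilon)Q\le\epsilon P_0+(P_1-\epsilon P_0)^+=P_1+(\epsilon P_0-P_1)^+.$$

So this mixture is within $f(a)$ of $P_1$ in total variation, and therefore in $H^2$. Lemma 11 applies with $C=1$.

(ii) Take $\kappa$ with $\sum_jf(\kappa a_j)<\infty$. Choose $\psi_j$ with $E_0\psi_j\ge\kappa a_j$ and $E_1\psi_j\le f(\kappa a_j)+2^{-j}$. Declare a strike with probability $\psi_j(X_j)$, and test $X_j$ at level $\alpha_j=w_{K_j}\kappa a_j$.

Given the past, a null is rejected with probability at most $w_{K_j}$ times its strike probability. So (8) below proves safety. Under $P_1$ there are almost surely finitely many strikes, so $\inf_j\alpha_j/a_j>0$.

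(iii) For $a\le e^{-\omega z_-}$, take $\psi=\mathbf 1_{A_x^-}$ with $e^{-\omega(x+z_-)}=a$. Lemma 7 gives $f(a)=O(a^{1+1/\omega})$.

Conversely, any feasible $\psi$ and any $t\ge1$ satisfy

$$a\le tE_1\psi+P_0(R>t)\le tE_1\psi+t^{-\omega}.$$

Taking $t=(2/a)^{1/\omega}$ gives $f(a)\ge(a/2)^{1+1/\omega}$. ∎

## B Proofs for Section 4

**Notation.** Let $L=\ln(1/\delta)$ be large, $\eta=\ln L/L$ and $B=\ln^+(\phi J)$. All implied constants depend only on $r_0,r_1$. For one template put

$$u=1-\frac1J\sum_{j\le J}\mathbb Ec_j,\qquad I=\frac y{\mathrm{KL}}\Bigl(L+\max\Bigl\{B,\frac{y\ln J}{\mathrm{KL}'}\Bigr\}\Bigr).$$

Since $G_\pi$ is the $\pi$-weighted sum of the terms $1-e^{-I}$, it suffices to compare $u$ with $1-e^{-I}$ up to a factor $1+O(\eta)$. By concavity, multiplying $I$ by $1+O(\eta)$ changes $1-e^{-I}$ by at most such a factor.

Let $y_0=2\,\mathrm{KL}\,\eta$. For $y\le y_0$, a Taylor expansion of (1) gives

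$$\xi=\frac y{\mathrm{KL}}\bigl(1+O(\eta)\bigr),\qquad\omega=\frac y{\mathrm{KL}'}\bigl(1+O(\eta)\bigr)\le\frac16.\tag{6}$$

For $y>y_0$ we have $I\ge2\ln L$, so $1-e^{-I}\ge1-L^{-2}$.

**Proof of Theorem 4: converse.** Put $\beta'=\omega/(1+\omega)$ if $y\le y_0$, and $\beta'=0$ otherwise. In both cases Lemma 10 gives $\Phi(\epsilon)\le\epsilon^{1/(1-\beta')}$.

Let $\epsilon_0=L^{-2}J^{\beta'-1}$. For $\epsilon\le\epsilon_0$ we have $J\Phi(\epsilon)\le L^{-2}$. By (5), the laws of the template's first $J$ records under $\mathcal E(\epsilon)$ and $\mathcal E(0)$ are then within $\sqrt2/L$ in total variation.

Set $\epsilon=\max\{\phi,\epsilon_0\}$. The laws of these records under $\mathcal E(\phi)$ and $\mathcal E(\epsilon)$ are either equal or, by the triangle inequality, within $3/L$.

Apply Lemma 9(a) with $t=\delta L$, planting at rate $\epsilon$ in the first $J$ epochs of this template only. It follows that in $\mathcal E(\phi)$, with probability at least $1-\delta-4/L$,

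$$\frac1J\sum_{j\le J}\alpha_j\le\frac{\delta L}{\epsilon J}\le\frac{\delta L^3}{\max\{\phi J,J^{\beta'}\}}.$$

By (2) and Jensen's inequality,

$$u\ge\Bigl(1-\delta-\frac4L\Bigr)\bigl(1-e^{-I'}\bigr),\qquad I'=\frac\xi{1+\xi}\bigl(L-3\ln L+\max\{B,\beta'\ln J\}\bigr).$$

If $y\le y_0$, then (6) gives $I'=(1+O(\eta))I$. If $y>y_0$, then monotonicity of $\xi$ and (6) at $y_0$ give $I'\ge\ln L$, so $u\ge1-O(1/L)$. In both cases $u\ge(1-O(\eta))(1-e^{-I})$. ∎

For a summable ledger we have $\frac1J\sum_j\alpha_j\le\delta/J$. The same two cases then give $M_J\ge(1-O(\eta))\,F_\pi\bigl(\Theta+\nu\ln J/(p\,\mathrm{KL})\bigr)$.

**Proof of Theorem 4: achievability.** Safety is Proposition 6. For $y>y_0$, the bound $u\le1$ suffices. Let $y\le y_0$ and $j\le J$.

*Strikes.* By Lemma 7, epoch $l$ is a strike with probability at most $e^{-g(l)}+\phi e^{-\omega g(l)}$. Hence

$$\mathbb EK_j\le3+\phi\sum_{l<j}e^{-\omega g(l)}.$$

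Since $(\ln x)/x$ decreases for $x\ge3$, we have $e^{g(j)-g(l)}\le(j/l)^3$ for $l\le j$. With $\omega\le\frac16$ this gives

$$e^{\omega g(j)}\,\mathbb EK_j\le3e^{\omega g(j)}+\phi\sum_{l<j}(j/l)^{1/2}\le3e^{\omega g(J)}+2\phi J.\tag{7}$$

*Thresholds.* The inequality $\ln z\le\ln L+z/L$, applied to $z=\ln(x+2)$, shows that

$$g(x)\le(1+2/L)\ln x+O(\ln L)\quad\text{for all }x\ge1.$$

So (3) gives

$$h_j\le L+O(\ln L)+(1+2/L)\ln\bigl(K_je^{\omega g(j)}\bigr).$$

By Jensen's inequality, (7) and the same bound on $g(J)$,

$$\mathbb Eh_j+z_+\le\bigl(1+O(\eta)\bigr)\bigl(L+\max\{B,\omega\ln J\}\bigr).$$

*Coverage.* Lemma 7, Jensen's inequality and (6) yield

$$\mathbb Ec_j\ge e^{-\xi(\mathbb Eh_j+z_+)}\ge e^{-(1+O(\eta))I}.$$

Averaging over $j\le J$ completes the proof. ∎

**Proof of Corollary 5.** (a) Put $z=\Theta/\pi_i$ and $\theta=\mathrm{KL}\ln J/(\mathrm{KL}'L^2)$, so that $\Psi^2/\pi_i^2=\theta z^2$. Then

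$$1\le\frac{1-e^{-z-\theta z^2}}{1-e^{-z}}\le1+\frac{\theta z^2}{e^z-1}\le1+\theta.$$

With Theorem 4, this proves sufficiency. For necessity, take a single template with $z=1$. The ratio then tends to $1$ only if $\theta\to0$.

(b) Let $V$ be exponential with mean $1$, and let $Y>0$ solve $\Theta/Y+\Psi^2/Y^2=V$. Then $\mathbb P(Y>x)=1-e^{-\Theta/x-\Psi^2/x^2}$. Hence

$$G_\pi=\mathbb E\,S(Y),\qquad S(x)=\sum_{i:\pi_i<x}\pi_i.$$

Comparison with an integral shows that $S(x)/x^{1-1/s}$ is bounded on $(0,\infty)$ and tends to $1/\bigl((s-1)\zeta(s)^{1/s}\bigr)$ as $x\to0$.

Also $Y/\Psi\to V^{-1/2}$, and $Y/\Psi\le V^{-1}+V^{-1/2}$ once $\Theta\le\Psi$. This bound has a finite moment of order $1-1/s$. The result follows by dominated convergence, since $\mathbb EV^{-(1-1/s)/2}=\Gamma\bigl(\frac{s+1}{2s}\bigr)$. ∎

## C Proofs for Section 5

**Proof of Proposition 6.** *Moments.* Let $\mu(r)$ be the mean of $e^{-Z}$ under reliability $r$. It decreases in $r$, with $\mu(r_1)=1$ and $\mu(r_0)=1+\chi$. Given $N=2n$, the two halves of the epoch are independent. The mean of $T^{(m)}$ is therefore

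$$\frac{1-\rho}{v_m}\sum_{n=1}^m\rho^{2n}\bigl(\mu(r)^n-1\bigr)^2.$$

This is nonnegative, vanishes at $r_1$, and is at least $1$ for $r\le r_0$.

Since $E_1e^{-2Z}=1+\chi$, we have $E_1(e^{-\Lambda_n}-1)^2=(1+\chi)^n-1$. This gives $E_1(T^{(m)})^2=1/v_m$. Each factor in the numerator of $T^{(m)}$ is at most $e^{mz_-}$ in absolute value, and $v_m\ge v_1$.

*Strike ledger.* Let $F_j$ indicate that epoch $j$ is bad and contains a fold, and let $S_j$ indicate a strike. Condition on the past and on the epoch's reliability. If the epoch is bad, Lemma 7 and (3) give

$$\mathbb P(F_j=1)\le e^{-(1+\xi)h_j}=w_{K_j}e^{-\omega(d_j+z_-)}\le w_{K_j}\,\mathbb P(S_j=1).$$

Each value of $K_j$ occurs at no more than one strike. Hence

$$\mathbb E\sum_jF_j\le\mathbb E\sum_jw_{K_j}S_j\le\sum_kw_k\le\delta.\tag{8}$$

*Signed ledger.* Each $W_j$ is positive and bounded, because $b_j|T_j|\le\frac12$. Under the same conditioning, the mean of $W_j-W_{j+1}=b_jW_jT_j$ is nonnegative in every epoch, and at least $b_jW_j$ in a bad one.

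By Lemma 7 and (4), a bad epoch contains a fold with probability at most $b_jW_j$. So $\mathbb EF_j\le\mathbb EW_j-\mathbb EW_{j+1}$. Summing over $j$ gives $\mathbb E\sum_jF_j\le W_1=\delta$. ∎
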